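# Sharp logarithmic growth of squared residuals for gradient systems of variational inequalities and cyclic projections in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Liu, and Sun treat a system of $N$ variational inequalities through a composition $G$ of $N$ projected steps, assuming that a solution exists. We determine what remains of their conclusion $\|x_n-Gx_n\|\to0$ without this assumption. The operators are inverse-strongly monotone, with step sizes below twice their moduli.

Suppose first that the operators are gradients of convex functions bounded below. For the plain iteration and for Halpern's iteration with weights $1/(n+2)$, the residual is $O(n^{-1/2})$ and the sum of the first $n$ squared residuals is $O((\log n)^{1-\sigma})$. An explicit equation determines $\sigma$ from $N$ and the relative step sizes. For $N\ge2$ we have $\sigma<1$, and no method built from convex combinations of earlier iterates and their images has a better worst-case order. For cyclic projections onto $m\ge2$ nonempty closed convex sets, the sharp order of the sum is $(\log n)^{1-2/m}$. The residuals, always square summable for two sets, need not be so for three.

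If the operators need not be gradients, each has a solvable variational inequality, and $N\ge2$, then the sharp residual rates of the two iterations are $n^{-1/4}$ and $n^{-1/2}$.

**MSC:** 47H09; 47J20; 47J25; 90C25

**Keywords:** System of variational inequalities; Cyclic projections; Asymptotic regularity; Halpern iteration; Lower bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. A mapping $B:H\to H$ is $\xi$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$. We write $VI(C,B)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. Two fixed point problems, and a question common to both, are the subject of this paper.

**Problem 1** (System of variational inequalities) Let $B_r$ be $\xi_r$-inverse-strongly monotone and let $0<\lambda_r<2\xi_r$ for $r=1,\dots,N$. Find $x_1^*,\dots,x_N^*\in C$ such that, with $x_{N+1}^*=x_1^*$,

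$$\langle\lambda_rB_rx_r^*+x_{r+1}^*-x_r^*,\,x-x_{r+1}^*\rangle\ge0,\qquad\forall x\in C,\ r=1,\dots,N.\tag{1}$$

The case $N=2$ was studied by Ceng, Wang, and Yao [8]. The first components of the solutions are the fixed points of

$$G=P_C(I-\lambda_NB_N)\cdots P_C(I-\lambda_1B_1).\tag{2}$$

In 2021, Zhao, Liu, and Sun [16] combined (1) with a hierarchical fixed point problem and a split equilibrium problem. They proved strong convergence of an algorithm when a common solution exists. If the equilibrium step is absent and, in their notation, $S=T=F=I$, $U\equiv x_0$, and $\rho=\mu=1$, their algorithm is

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)Gx_n\bigr).\tag{3}$$

We allow all $\alpha_n,\beta_n\in[0,1]$. Two special cases are the *plain* and the *anchored* iteration,

$$x_{n+1}=Gx_n\qquad\text{and}\qquad x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Gx_n.\tag{4}$$

We call $\{x_n\}$ an *averaging sequence* if $x_{n+1}\in\operatorname{conv}\{x_0,\dots,x_n,Gx_0,\dots,Gx_n\}$ for every $n$. This includes (3) with any parameters, even adaptive ones.

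**Problem 2** (Cyclic projections) Given nonempty closed convex sets $Q_1,\dots,Q_m$, find a fixed point of $G=P_{Q_m}\cdots P_{Q_1}$. This is Problem 1 with $N=m$, $C=H$, $B_r=I-P_{Q_r}$, and $\lambda_r=1$. It may have no solution, even for two sets in the plane.

**Problem 3** (Residual estimates without solvability) The longest step of the proof in [16] shows that the residuals tend to zero, by comparing the iterates with a solution. If no solution is assumed to exist, how large can

$$\|x_n-Gx_n\|\qquad\text{and}\qquad E_n=\sum_{k=0}^{n-1}\|x_k-Gx_k\|^2$$

be?

In 1997, Bauschke, Borwein, and Lewis [5] conjectured that the residuals of cyclic projections always tend to zero. Bauschke [4] proved this in 2003, and the result was extended in [7] to compositions of asymptotically regular firmly nonexpansive mappings. In 2019, Kohlenbach [10] obtained a rate: a number of sweeps of order $\varepsilon^{-8}$ suffices for residual $\varepsilon$. Sipoș [14] extended that analysis to averaged mappings. We know of no better published rate for three or more arbitrary convex sets. For linear subspaces the residual is $O(1/n)$ by the Ritt property (see Badea and Seifert [1]), and Jeong et al. [9] determined the union of the numerical ranges of such products.

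For two sets, the method of alternating projections decreases the squared distance between consecutive points, and this bounds $E_n$. The same argument applies to (1) with $N=1$ and a potential bounded below. Baillon, Combettes, and Cominetti [2] showed that cycles of three or more sets have no variational characterization by a function independent of the sets. That theorem does not decide whether $E_n$ stays bounded.

We show that $E_n$ can be unbounded and find its exact worst-case order. For Problem 2 the order is $(\log n)^{1-2/m}$, and the sharp rate for a single residual is $n^{-1/2}$. For Problem 1 with $N\ge2$ and gradients of convex functions bounded below, the order is $(\log n)^{1-\sigma}$, where $\sigma\in(0,1)$ solves

$$\frac{N\sigma\pi}{2}+\sum_{r=1}^N\arctan\Bigl(\frac{\lambda_r}{2\xi_r-\lambda_r}\tan\frac{\sigma\pi}2\Bigr)=\pi.\tag{5}$$

For example, $\sigma=1/N$ when all $\lambda_r=\xi_r$. The upper bounds hold for both iterations in (4). The lower bounds hold for all averaging sequences, so no tuning of (3) improves them.

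Several ideas in the proofs come from earlier work. The four-point estimate in Lemma 2.3 is a form of angle-boundedness, as in Baillon and Haddad [3]. The weights in Lemma 2.5 form a multiplier of the type introduced by Zames and Falb [15]. McIntosh's counterexample [12] to the abstract square root problem suggested that $E_n$ might be unbounded, although we do not use his construction.

Section 2 contains the lemmas. Section 3 proves the upper and lower bounds and then treats operators that are not gradients. Section 4 states the limits of the results.

## 2 Preliminaries

For a nonexpansive $G:H\to H$ and a starting point $x_0$, put $D=I-G$ and

$$K(t)=\inf_{z\in H}\Bigl\{\frac{\|z-x_0\|}{t}+\|Dz\|\Bigr\},\qquad t>0.$$

The mapping $D$ is monotone, $K(t)$ is nonincreasing, $tK(t)$ is nondecreasing, and $\|Dx_0\|\le2K(1)$. The first inequality in part (ii) below is known from the analysis of Halpern's iteration [11, 13].

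**Lemma 2.1** *Let $G$ be nonexpansive.*

(i) *Every averaging sequence satisfies $\|x_n-z\|\le\|x_0-z\|+n\|Dz\|$ for all $z\in H$.*

(ii) *The anchored iteration satisfies $n\|Dx_n\|^2\le2\langle Dx_n,x_0-x_n\rangle$, and $\|Dx_n\|\le3K(n)$ for $n\ge1$.*

*Proof* Part (i) follows by induction from $\|Gx-z\|\le\|x-z\|+\|Dz\|$.

For (ii), translate so that $x_0=0$, and put $v_n=Dx_n$. Then

$$x_{n+1}-x_n=-v_n-\frac{x_{n+1}}{n+1}=-\frac{x_n+(n+1)v_n}{n+2}.$$

Nonexpansiveness gives $2\langle v_{n+1}-v_n,x_{n+1}-x_n\rangle\ge\|v_{n+1}-v_n\|^2$. Use the first expression against $v_{n+1}$ and the second against $v_n$. For $V_n=n\|v_n\|^2+2\langle v_n,x_n\rangle$ this yields $V_{n+1}/(n+1)\le V_n/(n+2)$. Since $V_0=0$, all $V_n\le0$. Monotonicity and (i) now give

$$\tfrac n2\|v_n\|^2\le\|v_n\|\|z\|+\|Dz\|\bigl(\|z\|+n\|Dz\|\bigr).$$

With $a=\|z\|/n+\|Dz\|$ we get $\|v_n\|^2\le2a\|v_n\|+2a^2$, so $\|v_n\|\le3a$. □

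To treat Problems 1 and 2 together, let $m\ge2$ and consider functions $f_1,\dots,f_m:H\to\mathbb R$ such that:

(A1) $f_i$ is convex and differentiable, and $\nabla f_i$ is $\kappa_i$-Lipschitzian, where $0<\kappa_i<2$;

(A2) $f_i$ is bounded below.

Put

$$G=(I-\nabla f_m)\cdots(I-\nabla f_1),\qquad\Delta^2=\sum_{i=1}^m\bigl(f_i(x_0)-\inf f_i\bigr),\qquad w_i=\frac{2-\kappa_i}{\kappa_i}.$$

A projection $P_Q$ is the step for $f=\frac12\operatorname{dist}^2(\cdot,Q)$, with $\kappa=1$.

For $m=2$ set $\sigma=1$. For $m\ge3$ let $\sigma$ be the unique number in $(0,1)$ such that

$$\sum_{i=1}^m\psi_i=\pi,\qquad\text{where }\psi_i=\arctan\Bigl(\frac1{w_i}\tan\frac{\sigma\pi}2\Bigr).\tag{6}$$

In both cases put $\theta=(1-\sigma)\pi/2$. We write $a\lesssim b$ if $a\le Mb$ for a constant $M>0$ that depends only on $m$ and the $\kappa_i$. The imaginary unit is $\mathrm i$.

**Lemma 2.2** (see [6, Theorem 18.15]) *If $f:H\to\mathbb R$ is convex with $\kappa$-Lipschitzian gradient, then for all $y,y'$,*

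$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\frac{\|\nabla f(y')-\nabla f(y)\|^2}{2\kappa},\qquad f(y)-\inf f\ge\frac{\|\nabla f(y)\|^2}{2\kappa}.$$

Under (A1) and (A2), one sweep from $x$ defines the following functions of $x$. Let $y_0=x$ and, for $1\le i\le m$,

$$d_i=\nabla f_i(y_{i-1}),\qquad y_i=y_{i-1}-d_i,\qquad q_i=y_{i-1}-\frac{d_i}{\kappa_i},\qquad\varphi_i=f_i(y_{i-1})-\inf f_i-\frac{\|d_i\|^2}{2\kappa_i}.$$

Thus $Dx=\sum_id_i(x)$. Lemma 2.2 says that $\varphi_i\ge0$ and

$$\mathcal B_i(x',x):=\varphi_i(x')-\varphi_i(x)-\langle d_i(x),q_i(x')-q_i(x)\rangle\ge0.\tag{7}$$

Expanding the squares one step at a time gives

$$\begin{aligned}\delta(x,x')&:=\|x-x'\|^2-\|Gx-Gx'\|^2\\&=\sum_{i=1}^m\Bigl(w_i\|d_i(x)-d_i(x')\|^2+2\mathcal B_i(x,x')+2\mathcal B_i(x',x)\Bigr).\end{aligned}\tag{8}$$

In particular, $G$ is nonexpansive.

**Lemma 2.3** *Assume* (A1) *and* (A2). *For all $x,a,b,u,v\in H$,*

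$$\|Gx-x_0\|^2-\|x-x_0\|^2+\sum_{i=1}^m\Bigl(\frac{w_i}2\|d_i(x)\|^2+2\varphi_i(x)\Bigr)\lesssim\Delta^2,\tag{9}$$

$$\langle Da-Db,u-v\rangle\lesssim\delta(a,b)+\delta(u,v)+\delta(u,b)+\delta(v,a).\tag{10}$$

*Proof* Let $x_0=0$. Lemma 2.2 with $y=y_{i-1}$ and $y'=0$ gives

$$\|y_{i-1}\|^2-\|y_i\|^2\ge2\varphi_i+w_i\|d_i\|^2-\frac2{\kappa_i}\|d_i\|\|\nabla f_i(0)\|-2\bigl(f_i(0)-\inf f_i\bigr).$$

Since $\|\nabla f_i(0)\|\lesssim\Delta$, Young's inequality and summation over $i$ prove (9).

For (10), note that

$$\langle d_i(a)-d_i(b),q_i(u)-q_i(v)\rangle=\mathcal B_i(u,b)+\mathcal B_i(v,a)-\mathcal B_i(v,b)-\mathcal B_i(u,a).$$

By (7) and (8), the sum over $i$ is at most $\frac12(\delta(u,b)+\delta(v,a))$. The vector $(u-v)-(q_i(u)-q_i(v))$ is a fixed linear combination of the vectors $d_j(u)-d_j(v)$. By (8), replacing $q_i(u)-q_i(v)$ with $u-v$ therefore changes the sum by at most a constant times $\sqrt{\delta(a,b)\delta(u,v)}$. □

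**Lemma 2.4** *Assume* (A1) *and* (A2). *Both iterations in* (4) *satisfy $\|Dx_n\|\lesssim K(n+1)$ for $n\ge0$.*

*Proof* Since $\|Dx_0\|\le2K(1)$ and $K(n)\le2K(n+1)$ for $n\ge1$, it suffices to show $\|Dx_n\|\lesssim K(n)$ for $n\ge1$. Lemma 2.1 does this for the anchored iteration.

For the plain iteration, $r_n=\|Dx_n\|$ is nonincreasing. Fix $n,h\ge1$ and put $U_k=x_{k+h}-x_k$. Then

$$\langle U_k-U_{k+h},U_k\rangle=\sum_{j=0}^{h-1}\langle Dx_{k+h+j}-Dx_{k+j},\,x_{k+h}-x_k\rangle.$$

Apply (10) to each term. Each resulting quantity has the form $\delta(x_{k+s},x_{k+s'})$ with $0\le s,s'\le2h$. Its sum over $k\ge n$ telescopes and is at most $\|x_{n+s}-x_{n+s'}\|^2\le4h^2r_n^2$. Hence, for a constant $L\ge1$ depending only on $m$ and the $\kappa_i$,

$$\sum_{k=n}^{2n-1}\langle U_k-U_{k+h},U_k\rangle\le Lh^3r_n^2.$$

Let $W(h)=(nh^2)^{-1}\sum_{k=n}^{2n-1}\|x_{k+h}-x_k\|^2$. Since $\|U_k+U_{k+h}\|^2\ge4\langle U_k,U_{k+h}\rangle$, we get

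$$W(h)\le W(2h)+Lhr_n^2/n.$$

Also $W(1)\ge r_{2n}^2$, while nonexpansiveness and Lemma 2.1(i) give $W(\ell)\le\|x_\ell-x_0\|^2/\ell^2\le4K(\ell)^2$. Thus, for every power of two $\ell$,

$$r_{2n}^2\le4K(\ell)^2+\frac{L\ell}{n}r_n^2.\tag{11}$$

We prove by induction that $r_n\le4K(t)$, where $t=n/(96L)$. If $t\le1$, then $r_n\le r_0\le2K(1)\le2K(t)$. Otherwise let $n'=\lfloor n/2\rfloor\ge n/3$, and let $\ell$ be the largest power of two not exceeding $n'/(16L)$. Then $\ell\ge t$, and (11) at $n'$ gives

$$r_n^2\le4K(t)^2+\tfrac1{16}r_{n'}^2\le4K(t)^2+K(t/3)^2\le13K(t)^2.$$

This closes the induction. Finally, $K(t)\le96LK(n)$. □

For $Y=(y_0,\dots,y_{m-1})$ and $Y'$ in $H^m$, close the polygons by setting $y_m=y_0$ and $y'_m=y'_0$, and define

$$\mathfrak a(Y,Y')=\sum_{i=1}^m\Bigl\langle y_i-y_{i-1},\;y'_{i-1}+\frac{y'_i-y'_{i-1}}{\kappa_i}\Bigr\rangle.$$

Then $\mathfrak a(Y,Y)=\frac12\sum_iw_i\|y_i-y_{i-1}\|^2$. Write

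$$(1-z)^\sigma=1-\sum_{h\ge1}c_hz^h,\qquad b_j=1-\sum_{h=1}^jc_h.$$

We have $c_h\ge0$, $\sum_hc_h=1$, $b_j\ge0$, and $b_0=1$. The coefficient of $z^J$ in $(1-z)^{\sigma-2}$ is

$$\sum_{j=0}^Jb_j=\prod_{j=1}^J\Bigl(1+\frac{1-\sigma}j\Bigr)\lesssim(J+1)^{1-\sigma}.\tag{12}$$

**Lemma 2.5** *For all $Y_0,\dots,Y_J\in H^m$,*

$$\sum_{j=0}^J\mathfrak a\Bigl(Y_j,\;Y_j-\sum_{l=0}^{j-1}c_{j-l}Y_l\Bigr)\ge0.$$

*Proof* By expanding in an orthonormal basis, we may assume $H=\mathbb R$. Extend $\mathfrak a$ sesquilinearly to $\mathbb C^m$. Then

$$\operatorname{Re}\mathfrak a(Y,Y)=\frac12\sum_iw_i|y_i-y_{i-1}|^2,\qquad\operatorname{Im}\mathfrak a(Y,Y)=\sum_i\operatorname{Im}(y_i\overline{y_{i-1}}).$$

We claim that $|\operatorname{Im}\mathfrak a(Y,Y)|\le\tan\theta\,\operatorname{Re}\mathfrak a(Y,Y)$. For $m=2$ the imaginary part vanishes. For $m\ge3$ the claim is a classical weighted isoperimetric inequality for polygons, whose proof we recall.

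Translate the polygon so that $y_0=0$, and put $\Psi_i=\psi_1+\dots+\psi_i$. For $2\le i\le m-1$ let

$$a=y_{i-1},\quad b=y_i-y_{i-1},\quad\alpha=\cot\Psi_{i-1},\quad\beta=\cot\psi_i,\quad\gamma=\cot\Psi_i.$$

The numbers $\alpha-\gamma$ and $\beta-\gamma$ are positive, with product $1+\gamma^2$. Hence

$$\alpha|a|^2+\beta|b|^2-\gamma|a+b|^2\ge2\sqrt{1+\gamma^2}\,|a||b|-2\gamma\operatorname{Re}(b\bar a)\ge2|\operatorname{Im}(b\bar a)|.$$

Summing over $i$ and using $\cot\Psi_{m-1}=-\cot\psi_m$ gives

$$2|\operatorname{Im}\mathfrak a(Y,Y)|\le\sum_{i=1}^m\cot\psi_i\,|y_i-y_{i-1}|^2.$$

The claim follows because $\cot\psi_i=w_i\tan\theta$.

Now put $\widehat Y(t)=\sum_jY_je^{\mathrm ijt}$. By Parseval's identity, the sum in the lemma equals

$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Bigl[\mathfrak a\bigl(\widehat Y(t),\widehat Y(t)\bigr)\,\overline{(1-e^{\mathrm it})^\sigma}\Bigr]dt.$$

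The two factors lie in the sectors of half-angles $\theta$ and $\sigma\pi/2$ about the positive axis. These angles add up to $\pi/2$, so the integrand is nonnegative. □

The last lemma supplies the vectors for the lower bound. Hermitian products $(\cdot,\cdot)$ are linear in the first argument.

**Lemma 2.6** *Let $m\ge3$ and $J\ge1$. There are $p_0,\dots,p_J\in\mathbb C^{J+1}$ with $(p_j,p_l)=\chi(l-j)$, where*

$$\chi(0)\lesssim J^\sigma,\qquad|\chi(h)-\chi(0)|\lesssim|h|,$$

$$\operatorname{Re}\bigl[e^{\mathrm i\theta}(\chi(h)-\chi(0))\bigr]\ge\frac{\sigma(1-\sigma)}2\qquad\text{for }-J\le h\le-1.$$

*Proof* Put $\tau=2J/\theta>1$ and

$$\chi(h)=(\tau-\mathrm ih)^\sigma-(1-\mathrm ih)^\sigma+\frac{\tau^\sigma e^{\mathrm ih/\tau}}{\sin(\theta/2)}.$$

The first two terms together equal

$$\frac{\sigma}{\Gamma(1-\sigma)}\int_0^\infty e^{\mathrm iht}\,\frac{e^{-t}-e^{-\tau t}}{t^{1+\sigma}}\,dt.$$

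Thus $\chi$ is the Fourier transform of a finite positive measure, and the vectors exist. Clearly $\chi(0)\lesssim J^\sigma$ and $|\chi'|\lesssim1$. Moreover,

$$-\operatorname{Re}\bigl[e^{\mathrm i\theta}\chi'(h)\bigr]\ge\sigma\operatorname{Im}\bigl[e^{\mathrm i\theta}(1-\mathrm ih)^{\sigma-1}\bigr]-\sigma\tau^{\sigma-1}+\tau^{\sigma-1}\frac{\sin(\theta+h/\tau)}{\sin(\theta/2)}.$$

For $|h|\le J$ the last two terms have a nonnegative sum. With $s=\pi/2+\arctan h\in(0,\pi)$, concavity of the sine bounds the first term:

$$\sigma|1-\mathrm ih|^{\sigma-1}\sin\bigl((1-\sigma)s\bigr)\ge\sigma(1-\sigma)|1-\mathrm ih|^{\sigma-2}.$$

This is positive, and it is at least $\sigma(1-\sigma)/2$ on $[-1,0]$. Integrating over $[h,0]$ completes the proof. □

## 3 Main results

**Theorem 3.1** *Assume* (A1) *and* (A2), *and let $\{x_n\}$ be either iteration in* (4). *Whether or not $G$ has a fixed point,*

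$$\|x_n-Gx_n\|^2\lesssim\frac{\Delta^2}{n+1}\quad(n\ge0),\qquad E_n\lesssim\Delta^2(\log n)^{1-\sigma}\quad(n\ge2).$$

*Proof* Translate so that $x_0=0$. The proof has three steps.

*Step 1. Regularized fixed points.* For $j\ge0$ let $z_j$ be the fixed point of the contraction $(1+4^{-j})^{-1}G$. Then $Dz_j=-4^{-j}z_j$. Put

$$u_j=2^{-j}\|z_j\|,\qquad\Phi_j=\sum_i\varphi_i(z_j).$$

Since $\|Gz_j\|^2-\|z_j\|^2\ge2u_j^2$, inequality (9) gives

$$u_j\lesssim\Delta,\qquad\|d_i(z_j)\|\lesssim\Delta,\qquad0\le\Phi_j\lesssim\Delta^2,\qquad\|Dz_j\|\lesssim2^{-j}\Delta.\tag{13}$$

Also $K(4^j)\le2^{1-j}u_j$. Hence $K(t)\lesssim\Delta/\sqrt t$ for $t\ge1$, and Lemma 2.4 proves the first assertion. With $J=\lfloor\log_4n\rfloor$, it also gives

$$E_n\lesssim\sum_{k=1}^nK(k)^2\le\sum_{j=0}^J3\cdot4^jK(4^j)^2\le12\sum_{j=0}^Ju_j^2.\tag{14}$$

*Step 2. Comparison of two scales.* Let $l<j$ and $Y_j=(y_0(z_j),\dots,y_{m-1}(z_j))$. By (7),

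$$\Phi_l-\Phi_j\ge\sum_{i=1}^m\langle-d_i(z_j),\,q_i(z_j)-q_i(z_l)\rangle.$$

For $i<m$, the terms on the right are exactly those of $\mathfrak a(Y_j,Y_j-Y_l)$. The $m$th term of that form is

$$\Bigl\langle-d_m(z_j)+Dz_j,\;q_m(z_j)-q_m(z_l)+\frac{Dz_j-Dz_l}{\kappa_m}\Bigr\rangle.$$

By (13), $\|q_m(z_j)-z_j\|\lesssim\Delta$, and likewise for $l$. Using (13) again, we find a constant $M$ such that

$$\Phi_l-\Phi_j\ge\mathfrak a(Y_j,Y_j-Y_l)-\langle Dz_j,z_j-z_l\rangle-M2^{-l}\Delta^2.$$

Now $-\langle Dz_j,z_j-z_l\rangle\ge u_j^2-2^{l-j}u_ju_l$ and $2^{l-j}\le\frac12$. Therefore

$$\tfrac34u_j^2-\tfrac14u_l^2\le\Phi_l-\Phi_j-\mathfrak a(Y_j,Y_j-Y_l)+M2^{-l}\Delta^2.\tag{15}$$

*Step 3. Summation over the scales.* Multiply (15) by $c_{j-l}$ and sum over $0\le l<j\le J$. For fixed $j$ the weights sum to $1-b_j$, and for fixed $l$ they sum to at most $1$. Hence

$$\sum_{l<j}c_{j-l}\bigl(\tfrac34u_j^2-\tfrac14u_l^2\bigr)\ge\frac12\sum_ju_j^2-\frac34\sum_jb_ju_j^2,\qquad\sum_{l<j}c_{j-l}(\Phi_l-\Phi_j)\le\sum_jb_j\Phi_j.$$

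Lemma 2.5 gives

$$-\sum_{l<j}c_{j-l}\,\mathfrak a(Y_j,Y_j-Y_l)\le\sum_jb_j\,\mathfrak a(Y_j,Y_j).$$

Since $\mathfrak a(Y_j,Y_j)\lesssim\Delta^2$ by (13), we conclude from (12) that

$$\frac12\sum_{j=0}^Ju_j^2\le\sum_{j=0}^Jb_j\Bigl(\tfrac34u_j^2+\Phi_j+\mathfrak a(Y_j,Y_j)\Bigr)+2M\Delta^2\lesssim\Delta^2(J+1)^{1-\sigma}.$$

Together with (14), this proves the theorem. □

The exponent in Theorem 3.1 cannot be lowered.

**Theorem 3.2** *Let $m\ge3$ and $\kappa_1,\dots,\kappa_m\in(0,2)$. Consider functions $f_i=\frac{\kappa_i}2\operatorname{dist}^2(\cdot,Q_i)$.*

(i) *For every $n\ge2$ there are polytopes $Q_i$ in a Euclidean space and a point $x_0$ with $\Delta\le1$ such that every averaging sequence satisfies*

$$\|x_k-Gx_k\|^2\gtrsim\frac1{(k+1)(\log n)^\sigma},\qquad0\le k<n.$$

*In particular, $E_n\gtrsim(\log n)^{1-\sigma}$.*

(ii) *There are nonempty closed convex sets $Q_i\subset\ell^2$ and a point $x_0$ with $\Delta\le1$ such that every averaging sequence satisfies*

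$$\|x_k-Gx_k\|^2\gtrsim\frac1{k(\log k)^\sigma(\log\log k)^2},\qquad k\ge16.$$

*In particular, $E_n\to\infty$.*

(iii) *If $m$ is even and $\kappa_i=1$ for all even $i$, then in* (i) *and* (ii) *one can take $Q_2=Q_4=\dots=Q_m=C$ with $x_0\in C$.*

*Proof* We prescribe one sweep at each of $J+1$ scales and then fit convex sets to these sweeps.

*Step 1. The sets.* Fix $J\ge1$ and take $p_j$ and $\chi$ from Lemma 2.6. Regard $\mathbb R\times\mathbb C^{J+1}$ as a real Hilbert space. Put $\omega_i=\exp(2\mathrm i(\psi_1+\dots+\psi_i))$, so that $\omega_0=\omega_m=1$. For constants $\varepsilon>0$ and $\Lambda\ge8$ chosen below, define

$$y_{j,i}=\bigl(\Lambda^j+i\varepsilon\Lambda^{-j},\ \omega_ip_j\bigr),\qquad0\le j\le J,\ 0\le i\le m.$$

For $i\ge1$ put $d_{j,i}=y_{j,i-1}-y_{j,i}$ and $q_{j,i}=y_{j,i-1}-d_{j,i}/\kappa_i$. The first coordinate of $q_{j,i}$ is

$$X_{j,i}=\Lambda^j+(i-1+1/\kappa_i)\,\varepsilon\Lambda^{-j}.$$

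Direct calculation gives

$$\langle d_{j,i},q_{j,i}-q_{l,i}\rangle=\varepsilon\Lambda^{-j}(X_{l,i}-X_{j,i})+\operatorname{Re}\bigl[\mu_i(\chi(l-j)-\chi(0))\bigr],\tag{16}$$

where

$$\mu_i=e^{2\mathrm i\psi_i}-1+\frac{4\sin^2\psi_i}{\kappa_i}=2w_i\sin^2\psi_i+\mathrm i\sin2\psi_i=|\mu_i|e^{\mathrm i\theta}.$$

The last equality holds because $\cot\psi_i=w_i\tan\theta$.

Choose $\varepsilon$ so that $\varepsilon(m+1/\kappa_i)\le1$ and $4\varepsilon\le|\mu_i|\sigma(1-\sigma)$ for all $i$. Then $\Lambda^j\le X_{j,i}\le2\Lambda^j$. If $l<j$, the first term in (16) is at least $-2\varepsilon$, and the second is at least $2\varepsilon$ by Lemma 2.6.

If $l=j+h$ with $h\ge1$, the first term is at least $\varepsilon(\Lambda^h-2)\ge\varepsilon(\Lambda-2)h$, and the second has modulus $\lesssim h$. Choose $\Lambda$ so large that their sum is nonnegative. Since $\|p_j-p_0\|^2\lesssim j$, we may also require $\|p_j-p_0\|\le\Lambda^j$ for all $j$. Neither $\varepsilon$ nor $\Lambda$ depends on $J$.

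Thus (16) is nonnegative for all $j,l$. Set $Q_i=\operatorname{conv}\{q_{0,i},\dots,q_{J,i}\}$. The characterization of the metric projection gives $P_{Q_i}y_{j,i-1}=q_{j,i}$. Consequently $\nabla f_i(y_{j,i-1})=d_{j,i}$, and $Gy_{j,0}=y_{j,m}$.

Put $s_j=y_{j,0}$ and $x_0=y_{0,m}$. Then

$$Ds_j=-(m\varepsilon\Lambda^{-j},0),\qquad\|s_j-x_0\|\le2\Lambda^j,\qquad\Delta^2\lesssim1+\chi(0)\lesssim J^\sigma.\tag{17}$$

*Step 2. Proof of* (i). Take $J=1+\lceil\log n/(2\log\Lambda)\rceil$. Given $k<n$, let $j\ge0$ be the least integer with $\Lambda^{2j}\ge k+1$. Then $j+1\le J$ and $\Lambda^j\le\Lambda\sqrt{k+1}$.

Lemma 2.1(i) and (17) give $\|x_k-s_j\|\le3\Lambda^j$. Hence the first coordinate of $x_k$ is at most $4\Lambda^j$, and $\|x_k-s_{j+1}\|\le3\Lambda^{j+1}$. By monotonicity of $D$,

$$3\Lambda^{j+1}\|Dx_k\|\ge\langle Ds_{j+1},x_k-s_{j+1}\rangle\ge m\varepsilon\Bigl(1-\frac4\Lambda\Bigr)\ge\frac{m\varepsilon}2.$$

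Therefore $\|Dx_k\|^2\gtrsim1/(k+1)$, while $\Delta^2\lesssim(\log n)^\sigma$. Dilating the sets and $x_0$ by a common factor multiplies $\Delta$ and all residuals by that factor. A suitable dilation proves (i).

*Step 3. A common constraint set.* Suppose that $m=2N$ and $\kappa_{2r}=1$ for all $r$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and put $R^2=2\varepsilon+4\chi(0)$. Append to each $y_{j,i}$ the component $\eta_i$, where

$$\eta_{2r-1}=2Re_r,\qquad\eta_{2r}=Re_r,\qquad\eta_0=\eta_{2N}.$$

Define $d_{j,i}$, $q_{j,i}$, $Q_i$, $s_j$, and $x_0$ by the same formulas as before. The new components do not depend on $j$, so (16) is unchanged. We have $q_{j,2r}=y_{j,2r}$, and for $r'\ne r$ in $\{1,\dots,N\}$,

$$\langle d_{j,2r},\,y_{j,2r}-y_{l,2r'}\rangle\ge-2\varepsilon-4\chi(0)+R^2=0.$$

Hence $P_Cy_{j,2r-1}=y_{j,2r}$ for the single set

$$C=\operatorname{conv}\{y_{j,2r}:0\le j\le J,\ 1\le r\le N\},$$

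which contains $x_0$. Replace all even-indexed sets by $C$. Since $R^2\lesssim J^\sigma$, (17) and Step 2 remain valid.

*Step 4. Proof of* (ii). For each $s\ge1$, take the example from (i) with $n=2^{2^s}$, translate $x_0$ to the origin, and dilate by $1/(2s)$. In the Hilbert sum of these spaces, let $Q_i$ consist of the points whose $s$th component lies in the $i$th set of the $s$th example, for every $s$.

These sets are closed and convex. They are nonempty because the squared distances from the origin are summable, and $\Delta^2\le\sum_s(2s)^{-2}\le1$. Projections act componentwise, so each component of an averaging sequence is an averaging sequence for the corresponding example.

For $k\ge16$, use the least $s$ with $2^{2^s}>k$. Then $2^s\lesssim\log k$ and $s\lesssim\log\log k$, and the $s$th component gives the stated bound. The series of these bounds diverges because $\sigma<1$. Starting from the examples of Step 3 completes (iii). □

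**Corollary 3.1** *In Problem* 1, *let $B_r=\nabla g_r$, where $g_r$ is convex and bounded below on $H$, and let $x_0\in C$. Put $\Delta^2=\sum_r\lambda_r(g_r(x_0)-\inf g_r)$. Let $\sigma=1$ if $N=1$, and define $\sigma$ by* (5) *otherwise. Both iterations in* (4) *satisfy*

$$\|x_n-Gx_n\|\lesssim\Delta n^{-1/2},\qquad E_n\lesssim\Delta^2(\log n)^{1-\sigma}\qquad(n\ge2),$$

*with constants depending only on $N$ and the ratios $\lambda_r/\xi_r$.*

*Let $N\ge2$ and fix any admissible $\lambda_r,\xi_r$. For every $n\ge2$ there is such a system with $\Delta\le1$ on which* (3) *has $E_n\gtrsim(\log n)^{1-\sigma}$ for all parameter sequences. There is also one such system in $\ell^2$ on which $E_n\to\infty$ for all parameter sequences.*

*Proof* Take $m=2N$, $f_{2r-1}=\lambda_rg_r$, and $f_{2r}=\frac12\operatorname{dist}^2(\cdot,C)$, with $\kappa_{2r-1}=\lambda_r/\xi_r$ and $\kappa_{2r}=1$. Then (6) becomes (5), and Theorem 3.1 applies. For the lower bounds use Theorem 3.2(iii) with $B_r=(I-P_{Q_{2r-1}})/\xi_r$, which is a $\xi_r$-inverse-strongly monotone gradient. □

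**Corollary 3.2** *Let $Q_1,\dots,Q_m$, $m\ge2$, be nonempty closed convex sets, let $x_{n+1}=P_{Q_m}\cdots P_{Q_1}x_n$, and put $d=\max_i\operatorname{dist}(x_0,Q_i)$. For $n\ge2$, with constants depending only on $m$,*

$$\|x_{n+1}-x_n\|\lesssim d\,n^{-1/2},\qquad\sum_{k=0}^{n-1}\|x_{k+1}-x_k\|^2\lesssim d^2(\log n)^{1-2/m}.$$

*Both worst-case orders are sharp. For every $m\ge3$ there are such sets in $\ell^2$ and a starting point with $\sum_k\|x_{k+1}-x_k\|^2=\infty$.*

*Proof* If all $\kappa_i=1$, then $\sigma=2/m$, and Theorems 3.1 and 3.2 apply. It remains to prove that the first bound is sharp.

Let $Q_1$ and $Q_2=\dots=Q_m$ be lines through the origin of the plane whose angle has squared sine $a=1/(n+2)$. Take $x_0\in Q_m$ with $\|x_0\|=a^{-1/2}$. Then $d=1$ and

$$\|x_{n+1}-x_n\|=\sqrt a\,(1-a)^n\ge e^{-1}(n+2)^{-1/2}.$$

The same example has $E_n\gtrsim1$, which settles the second bound for $m=2$. □

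**Remark 3.1** The rate $n^{-1/2}$ in Corollary 3.1 is also sharp for all averaging sequences. Take $C=H=\mathbb R$, $\lambda_1g_1(x)=ax^2/2$ with $a=\min\{1,\lambda_1/\xi_1\}/(n+2)$, all other $g_r=0$, and $x_0=\sqrt{2/a}$. Then $\Delta=1$ and $x_n\ge(1-a)^nx_0$, so $|Dx_n|\ge\sqrt{2a}/e$.

**Remark 3.2** In the divergent example of Corollary 3.2, no function $\Psi:H\to\mathbb R$ that is bounded below satisfies $\Psi(Gx)\le\Psi(x)-\|x-Gx\|^2$ for all $x$. This complements [2], since here $\Psi$ may depend on the sets.

The operators in [16] need not be gradients. In that generality the plain iteration is slower, and the anchored iteration is optimal among deterministic methods.

**Theorem 3.3** *In Problem* 1, *suppose that every $VI(C,B_r)$ is nonempty. Let $x_0\in C$ and $d=\max_r\operatorname{dist}(x_0,VI(C,B_r))$. Constants below depend only on $N$ and the ratios $\lambda_r/\xi_r$.*

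(i) *The plain iteration satisfies $\|Dx_n\|\lesssim d(n+1)^{-1/4}$, and the anchored iteration satisfies $\|Dx_n\|\lesssim d(n+1)^{-1/2}$.*

(ii) *For $N\ge2$ and any admissible $\lambda_r,\xi_r$, there is such a system with $C=H=\ell^2$ and $d\lesssim1$ with the following properties. For all $n$, the plain iteration has $\|Dx_n\|\gtrsim(n+1)^{-1/4}$, and every averaging sequence has $\|Dx_n\|\gtrsim(n+1)^{-1/2}$.*

(iii) *For the same $N,\lambda_r,\xi_r$ and every deterministic method that makes $n$ evaluations of the operators, there is such a system with $C=H=\ell^2$ and $d\lesssim1$ on which the output $x$ has $\|Dx\|\gtrsim(n+1)^{-1/2}$.*

*Proof* *Step 1. Upper bounds.* Let $x_0=0$ and $T_r=P_C(I-\lambda_rB_r)$. Inverse-strong monotonicity of $B_r$ and firm nonexpansiveness of $P_C$ give a constant $c>0$ with

$$\|T_rx-T_ry\|^2\le\|x-y\|^2-c\|(I-T_r)x-(I-T_r)y\|^2.$$

Take for $y$ the point of $VI(C,B_r)=\operatorname{Fix}(T_r)$ nearest to $0$. Then

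$$\|T_rx\|^2-\|x\|^2\le2d\|x-T_rx\|-c\|x-T_rx\|^2\le d^2/c.$$

Summing each of these inequalities along a sweep gives

$$\|Gx\|^2-\|x\|^2\lesssim d^2,\qquad\|Dx-Dy\|^2\lesssim\|x-y\|^2-\|Gx-Gy\|^2.\tag{18}$$

For the anchored iteration, Lemma 2.1(ii) gives

$$(n+1)\|Dx_n\|^2\le\|Dx_n\|^2-2\langle Dx_n,x_n\rangle=\|Gx_n\|^2-\|x_n\|^2\lesssim d^2.$$

For the plain iteration, (18) yields

$$\|x_{k+h}-x_k\|^2\le\|x_h\|^2\lesssim hd^2,\qquad\sum_{k\ge0}\|Dx_{k+h}-Dx_k\|^2\lesssim hd^2.$$

For every $\ell\ge1$,

$$Dx_k=\frac{x_k-x_{k+\ell}}\ell+\frac1\ell\sum_{h=0}^{\ell-1}(Dx_k-Dx_{k+h}).$$

Take root mean squares over $0\le k\le n$. Since $\|Dx_k\|$ is nonincreasing,

$$\|Dx_n\|\lesssim d\Bigl(\ell^{-1/2}+\sqrt{\ell/(n+1)}\Bigr).$$

The choice $\ell=\lceil\sqrt{n+1}\rceil$ proves (i).

*Step 2. A shift example.* Let $e_0,e_1,\dots$ be orthonormal, and let $Zx=\sum_k\langle x,e_k\rangle e_{k+1}$. Put

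$$a=\frac{\lambda_1}{2\xi_1},\qquad\kappa=\frac{\lambda_2}{\xi_2},\qquad b=1-(1-\kappa)(1-a)>0.$$

Take $x_0=e_0$ and

$$B_1=\frac{I-Z}{2\xi_1},\qquad B_2x=\frac{\langle x,e_0\rangle-b/\kappa}{\xi_2}\,e_0,\qquad B_r=0\quad(r>2).$$

These operators have the required moduli, and each has a zero at distance $\lesssim1$ from $x_0$. With $t_k=\langle x,e_k\rangle$,

$$\langle Gx-x,e_0\rangle=b(1-t_0),\qquad\langle Gx-x,e_k\rangle=a(t_{k-1}-t_k)\quad(k\ge1).$$

If $t_{n+1}=0$, then $(1-t_0)+\sum_{k=1}^{n+1}(t_{k-1}-t_k)=1$. The Cauchy–Schwarz inequality gives

$$\|Dx\|\gtrsim(n+1)^{-1/2}\qquad\text{whenever }\langle x,e_{n+1}\rangle=0.\tag{19}$$

Every averaging sequence has $x_n\in\operatorname{span}\{e_0,\dots,e_n\}$, so (19) applies to it.

For the plain iteration, $x_{n+1}-x_n=a((1-a)I+aZ)^ne_1$. Its coordinates are $a$ times the probabilities of a binomial distribution. By Chebyshev's inequality, at least three quarters of that distribution lies on at most $2\sqrt n+1$ points. Hence $\|Dx_n\|^2\gtrsim(n+1)^{-1/2}$, which proves (ii).

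*Step 3. Arbitrary deterministic methods.* We use the standard resisting oracle argument; compare [13]. Fix $e_0$, which determines every $B_r$ with $r\ge2$. Let $v_1,\dots,v_n$ be the queries to $B_1$, padded if necessary, and let $v_{n+1}$ be the output.

After $v_k$ is produced, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $v_1,\dots,v_k$. Choose $e_{n+2},e_{n+3},\dots$ orthogonal to all preceding vectors. Then $Zv_k=\sum_{j<k}\langle v_k,e_j\rangle e_{j+1}$ depends only on $e_0,\dots,e_k$, so all answers agree with the final operator. The output is orthogonal to $e_{n+1}$, and (19) proves (iii). □

## 4 Conclusion

For the two iterations (4), the residual of system (1) tends to zero even when the system has no solution, provided that the potentials are bounded below or that each operator has a solvable variational inequality. For gradient systems the worst-case sum of squared residuals has order $(\log n)^{1-\sigma}$, and no choice of parameters in (3) improves it. The sum is uniformly bounded only for $N=1$. For cyclic projections onto $m\ge2$ sets the order is $(\log n)^{1-2/m}$.

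The logarithmic lower bound concerns averaging sequences and does not cover methods that extrapolate. Its finite examples have dimension of order $\log n$, and the divergent example is infinite-dimensional. We have not determined the worst case in a fixed dimension or the best dependence of the constants on $N$.
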